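# Bayesian experimental design for arbitrary priors and utilities: white noise equivalence above smoothness D/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact design runs $k$ experiments. A fractional design spreads the same budget over all experiments, which amounts to observing the response function in Gaussian white noise. For linear models with Gaussian priors, Dereziński, Liang and Mahoney showed that the effective dimension $d$ controls the gap between the two. We compare them for arbitrary priors, nonlinear models and bounded utilities, when the response is $s$-Hölder on $[0,1]^D$ and $d=k^{D/(2s+D)}$. The classical equivalence of regression and white noise requires $s>D/2$. We show that for testing problems, and for all decision problems with up to $\exp(k^c)$ actions, the sharp threshold is $s>D/4$. Above it, a random design and the fractional design of the same size have asymptotically the same value. At or below it, no exact design has this property. Below the threshold, a random design needs $\Theta(d)$ extra experiments to catch up, up to one logarithm. We also extend the guarantee for regularized determinantal sampling to all strongly log-concave priors and all nonlinear quantities of interest.

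## 1 Introduction

Consider experiments indexed by the points $x$ of a set $\mathcal X$. Running experiment $x$ returns $y=f_\theta(x)+\xi$, where $\theta$ is drawn from a prior and $\xi\sim\mathcal N(0,1)$ is fresh noise. There are two ways to spend a budget of $k$ experiments.

1. An *exact design* runs $x_1,\dots,x_k$, chosen in advance and possibly at random. We write $\mathcal R_k$ for the design that draws them independently from a probability measure $\mu$.
2. The *fractional design* $\mathcal W_k$ divides the budget according to $\mu$. For every $\phi\in L^2(\mu)$ it reveals
$$Y(\phi)=\sqrt k\,\langle f_\theta,\phi\rangle+Z(\phi),$$
where $Z$ is standard white noise. If $\mathcal X$ is finite, this means observing experiment $i$ with noise variance $1/w_i$, where $w_i=k\mu(i)$.

Only exact designs can be run, but fractional designs are easier to analyze and optimize. When $f_\theta(x)=x^\top\theta$ and $\theta\sim\mathcal N(0,A^{-1})$, the fractional posterior covariance is $(\Sigma_w+A)^{-1}$, where $\Sigma_w=\sum_iw_ix_ix_i^\top$. For $w\in[0,1]^n$, Dereziński, Liang and Mahoney [DLM19] sample a subset $S$ from a regularized determinantal point process (DPP),
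$$\Pr(S)=\frac{\det(X_S^\top X_S+A)}{\det(\Sigma_w+A)}\prod_{i\in S}w_i\prod_{i\notin S}(1-w_i),\tag{1}$$
where $X_S$ has rows $x_i^\top$, $i\in S$. They prove that
$$\mathbb E\,(X_S^\top X_S+A)^{-1}\preceq(\Sigma_w+A)^{-1}\quad\text{and}\quad \mathbb E|S|\le k+d_A(\Sigma_w),\tag{2}$$
where $d_A(\Sigma)=\operatorname{tr}(\Sigma(\Sigma+A)^{-1})$ is the effective dimension. In its general form, however, Bayesian design allows any prior, model and utility [CV95], and then no matrix summarizes a design.

**Value of a design.** A *problem with $m$ actions* over a function class $\mathcal F$ consists of a prior on a finite set $\Theta$, responses $f_\theta\in\mathcal F$, and utilities $g_\theta\in[0,1]^m$. The value of a design $\mathcal E$ is
$$\operatorname{Val}(\mathcal E)=\mathbb E\max_{a\le m}\mathbb E\big[g_\theta(a)\mid\text{data from }\mathcal E\big].$$

**Distance between designs.** Let $\Delta_m(\mathcal E,\mathcal E')$ be the supremum of $|\operatorname{Val}(\mathcal E)-\operatorname{Val}(\mathcal E')|$ over all such problems.

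Up to normalization, $\Delta_m$ is the deficiency distance for $m$-decision problems, and $\sup_m\Delta_m$ is the Le Cam distance [Tor91]. By the minimax theorem, $\Delta_m$ also controls frequentist risk functions.

**Question 1:** When does the fractional design predict the value of an exact design of the same size, whatever the prior and utility?

**Question 2:** When it does not, how many extra experiments make up the shortfall?

**Definition 1.** Fix $s>0$, $D\ge1$ and $L\ge1$, and let $r=\lceil s\rceil-1$. The class $\mathcal F$ consists of the functions on $[0,1]^D$ whose partial derivatives of order at most $r$ are bounded by $L$, with those of order $r$ being $(s-r)$-Hölder with constant $L$. The measure $\mu$ has a known density with values in $[1/L,L]$. The *effective dimension* is $d=k^{D/(2s+D)}$.

This $d$ is the order of $d_A(\Sigma_w)$ for a Gaussian prior with eigenvalues $j^{-1-2s/D}$. The constants $c,C>0$ in Theorems 1 and 2 depend only on $s,D,L$. No bound depends on $|\Theta|$, so general priors are covered by rounding $(f_\theta,g_\theta)$ to a fine finite net.

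The known answer to Question 1 is Le Cam equivalence. It holds for $s>D/2$, that is, for $k\gg d^2$ [BL96, BCLZ02, Rei08], and that threshold is sharp [BZ98]. Our main result shows that between $D/4$ and $D/2$, only problems with enormously many actions can tell a random design from white noise.

**Theorem 1.**

*(a) If $s>D/4$, then for all $k,m\ge2$,*
$$\Delta_m(\mathcal R_k,\mathcal W_k)\le C\sqrt{d\ln k}\,\Big(\frac{\ln^2m}{k}\Big)^{1/3}.$$
*This tends to zero whenever $\ln m\le k^\alpha$ with $\alpha<\frac{4s-D}{8s+4D}$.*

*(b) If $s\le D/4$, then $\liminf_k\Delta_2(\mathcal E_k,\mathcal W_k)>0$ for every sequence of exact designs $\mathcal E_k$ of size $k$. For nonrandom designs this holds for all $s\le D/2$.*

**Remark.** The condition $s>D/4$ reads $k\gg d^{3/2}$. Part (a) covers every test between composite hypotheses. It also covers estimating $p$ bounded functionals to polynomial precision under any bounded loss, since then $\ln m=O(p\ln k)$. The bound is uniform in $\mu$, so optimizing $\mu$ in the white noise model gives an asymptotically optimal sampling density in $[1/L,L]$.

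Both designs in Theorem 1 have exactly the same budget. The next result shows that this matters: a loss worth $o(k)$ experiments can turn a perfect test into a coin toss. It answers Question 2 for random designs, and the answer is again the effective dimension.

**Theorem 2.** *Let $s\le D/4$.*

*(a) Let $\epsilon\in(0,1)$, $k,m\ge2$ and $t=\lceil C\epsilon^{-2}d\ln^2m\ln k\rceil$. If $t\le k$, then every problem with $m$ actions satisfies*
$$\operatorname{Val}(\mathcal R_{k+t})\ge\operatorname{Val}(\mathcal W_k)-\epsilon.$$

*(b) If $s<D/4$, there are testing problems with two equally likely hypotheses for which*
$$\operatorname{Val}(\mathcal W_k)\to1\quad\text{and}\quad\operatorname{Val}(\mathcal R_{k+\lfloor cd\rfloor})\to\tfrac12.$$

For linear models under quadratic or logarithmic loss, determinantal sampling removes both the logarithm and the error $\epsilon$. Below, $Y_w$ is the data of the fractional design $w$ and $y_S$ is the vector of outcomes in $S$.

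**Theorem 3.** *Let $f_\theta(x)=x^\top\theta$ and $A\succ0$. Suppose that the prior has density $e^{-U}$, where $U(\theta)-\frac12\theta^\top A\theta$ is convex. Let $w\in[0,1]^n$ and draw $S$ from (1). Then every square-integrable vector $g=g(\theta)$ satisfies*
$$\mathbb E_S\,\mathbb E\operatorname{Cov}(g\mid y_S)\preceq\mathbb E\operatorname{Cov}(g\mid Y_w)\quad\text{and}\quad\mathbb E_S\,I(g;y_S)\ge I(g;Y_w).$$

**Remark.** A Gaussian prior and $g=\theta$ recover the first half of (2). The sampler sees neither $U$ nor $g$, so the size bound and running time from [DLM19] are unchanged.

| | Priors | Criteria | Comparison | Extra experiments |
|---|---|---|---|---|
| [DLM19] | Gaussian, linear model | A, C, D, V | one-sided | $d_A$ |
| [BCLZ02, Rei08] | any, $s>D/2$ | all bounded utilities | two-sided | $0$ |
| **Theorem 1** | any, $s>D/4$ | $\exp(k^\alpha)$ actions | two-sided | $0$ |
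| **Theorem 2** | any, $s<D/4$ | fixed number of actions | one-sided | $\tilde\Theta(d)$ |
| **Theorem 3** | strongly log-concave, linear model | variance or information of any $g$ | one-sided | $d_A$ |

*Table 1: Comparisons between exact and fractional designs.*

## 2 Related work

We begin with the rounding of fractional designs. Guarantees have been obtained by proportional volume sampling [NST22], regret minimization [AZLSW21], local search [LZ22] and interlacing polynomials [LWZ24], and for Gaussian priors by [DLM19, PB20]. All of them concern functions of the information matrix of a linear model.

Brown and Low [BL96] proved the Le Cam equivalence of regression and white noise, and Nussbaum [Nus96] treated density estimation. Random designs were handled in [BCLZ02] for $D=1$, and by Reiß [Rei08] for periodic Sobolev classes with $s>D/2$. These two papers are the closest to Theorem 1(a). Additive models are treated in [JMR26].

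On the negative side, Brown and Zhang [BZ98] showed that equivalence fails at $s=1/2$ when $D=1$, so some limit on $m$ is needed. Efromovich and Samarov [ES96] showed that for $s<1/4$ the functional $\int f^2$ is easier to estimate in regression than in white noise. Theorem 1(b) adapts their idea and a counterexample from [BL96]. To our knowledge, no general positive result was known between these two thresholds. Ray and Schmidt-Hieber [RS19] observed, in the different setting of small densities, that consistent testing of simple hypotheses can survive the failure of equivalence.

Several of our tools are standard. Smoothing a maximum before a Gaussian comparison follows [Cha05, CCK13]. Gaussian comparisons for Bayesian problems are familiar from the universality of mutual information [DAM17]. Localizing one half of the data with the other half is from [Nus96]. The main new step is Lemma 8. Its first-order companion, Lemma 7, resembles the square-root bound on influences in [OS07]. Theorem 2(b) uses random coding [Sha57] and channel resolvability [HV93]. Theorem 3 combines a contraction inequality of [KO24] with the coordinatewise comparison to erasures in [PW17].

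Three points remain open. We have not determined the largest $m$ for which the distance in Theorem 1(a) vanishes. The two parts of Theorem 2 differ by a factor $\ln k$. Finally, Theorem 2(b) concerns independent sampling only.

## 3 A new comparison of exact and fractional designs

In this section $\mu$ is any probability measure, and the responses are already known up to a small error.

**Definition 2.** A problem is *$h$-local* if $f_\theta=f_0+u_\theta$ with $f_0$ known and $\|u_\theta\|_\infty\le h$ for all $\theta$. It is also *$(M,\gamma)$-regular* if there are orthogonal projections $P_1,P_2,\dots$ on $L^2(\mu)$ such that
$$\operatorname{rank}P_l\le M2^{\gamma l}\quad\text{and}\quad\|u_\theta-P_lu_\theta\|_\infty\le h2^{-l}\quad\text{for all }l,\theta.$$

**Theorem 4.** *Consider an $h$-local problem with $m\ge2$ actions. Let $k\ge200$ and $\ln(2m)\le\beta\le1/h$.*

*(a) If the problem is $(M,\gamma)$-regular with $0<\gamma<4$, then*
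$$|\operatorname{Val}(\mathcal R_k)-\operatorname{Val}(\mathcal W_k)|\le C_\gamma\Big(\frac{\ln m}\beta+\beta^2h^3\sqrt k+h^2\sqrt M\ln k+h\sqrt{\ln k}+\frac1k\Big).$$

*(b) For each integer $q\ge3$ there is a constant $K_q$ with the following property. If $\beta h\le1/K_q$ and $k'\ge k+K_q\beta^2h^2k+3\sqrt{k\ln k}$, then*
$$\operatorname{Val}(\mathcal R_{k'})\ge\operatorname{Val}(\mathcal W_k)-\frac{\ln m}\beta-kh^{2q-1}-\frac1k.$$

The proof has three steps. We first interpolate between the two designs. We then show that one real experiment is worth one unit of white noise, plus some information about $u_\theta^2$. Bounding the errors pointwise would give a total of order $kh^4$, which only reaches $s>D/2$. The last step improves on this by Gaussian integration by parts.

Subtracting $f_0$ from the data, we may assume $f_\theta=u_\theta$. Let $|\cdot|$ be the maximum norm on $\mathbb R^m$, and let
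$$\Phi(z)=\beta^{-1}\ln\sum_{a\le m}e^{\beta z_a},\qquad\text{so that}\qquad0\le\Phi(z)-\max_az_a\le\frac{\ln m}\beta.\tag{3}$$
Write $H_z$ and $T_z$ for its second and third derivatives, and put $H_z[v]=H_z[v,v]$. Appendix A verifies that
$$\begin{gathered}0\le H_z[v]\le\beta|v|^2,\qquad|T_z[v,v,w]|\le2\beta|w|\,H_z[v],\\ |\nabla^4\Phi(z)[v,v,v,v]|\le4\beta^2|v|^2H_z[v],\qquad H_{z+w}[v]\le e^{2\beta|w|}H_z[v].\end{gathered}\tag{4}$$

The *hybrid design* $(\lambda,\tau)$ runs a Poisson($\lambda$) number of experiments drawn from $\mu$, and also observes $Y=\sqrt\tau\,u_\theta+Z$. Since $\Theta$ is finite, only finitely many coordinates of $Y$ matter. Let $\pi$ be the posterior and let $\pi(\cdot)$ denote posterior means. Set
$$F=\pi(g),\qquad V(\lambda,\tau)=\mathbb E\,\Phi(F),\qquad H=H_F,\qquad T=T_F.$$
For a family of bounded functions $v=(v_\theta)$, possibly depending on the data, define
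$$\bar v=v-\pi(v),\qquad c_v(x)=\operatorname{Cov}_\pi(g,v(x))\in\mathbb R^m,\qquad\langle v,w\rangle_*=\mathbb E\int H[c_v,c_w]\,d\mu.$$
The last form is positive semidefinite, and its seminorm satisfies $\|v\|_*\le\sqrt\beta\sup\|v_\theta\|_\infty$. Finally, let $J(x)$ be the expected increase of $\Phi(F)$, given the data, from one more experiment at $x$.

**Lemma 5.** *The function $V$ is continuously differentiable, with $\partial_\lambda V=\mathbb E\int J\,d\mu$ and $\partial_\tau V=\frac12\|u\|_*^2$.*

*Proof.* If $\nu$ is Poisson($\lambda$) and $(a_j)$ is bounded, then $\frac d{d\lambda}\mathbb Ea_\nu=\mathbb E(a_{\nu+1}-a_\nu)$. This gives the first formula. For the second, realize $\sqrt\tau\,Y$ as $\tau u_\theta+B_\tau$ with $B$ a Brownian motion. The filtering equation [LS01] says that $dF=\langle c_u,d\tilde B_\tau\rangle$, where $\tilde B$ is the innovation Brownian motion. Now apply Itô's formula. Both derivatives are expectations of bounded continuous functions of $\pi$, whose law is weakly continuous in $(\lambda,\tau)$. ∎

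The second step is a Taylor expansion, carried out in Appendix A. The relative error in its leading term has order $h^2$ rather than $h$ because the noise has no third moment.

**Lemma 6.** *Fix the data and $x$. Let $a=H[c_u(x)]$ and $b=\sum_{j\ge2}H[c_{\bar u^j}(x)]/j!$. For each integer $q\ge3$ there is $C_q\ge1$ such that*
$$\big|J(x)-\tfrac12(a+b)\big|\le C_q\big(\beta^2h^2a+\beta h\,b+\beta h^{2q}\big).$$

For the third step, consider the score that the forecast $F$ earns at the true parameter,
$$\Psi=\Phi(F)+\nabla\Phi(F)\cdot(g_\theta-F)-1.$$
The gradient $\rho=\nabla\Phi(F)$ is a probability vector, and $\Psi+1=\rho\cdot g_\theta+\beta^{-1}\sum_a\rho_a\ln(1/\rho_a)$. Hence $|\Psi|\le1$. Let $\partial_e$ be the derivative in $Y$ in the direction $e\in L^2(\mu)$. The posterior depends on $Y$ through the factor $\exp(\sqrt\tau\,Y(u))$, so
$$\partial_eF=\sqrt\tau\operatorname{Cov}_\pi(g,\langle u,e\rangle),\qquad\partial_e^2F=\tau\operatorname{Cov}_\pi(g,\langle\bar u,e\rangle^2),\tag{5}$$
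$$\begin{aligned}\partial_e\Psi&=H[\partial_eF,g_\theta-F],\\ \partial_e^2\Psi&=H[\partial_e^2F,g_\theta-F]+T[\partial_eF,\partial_eF,g_\theta-F]-H[\partial_eF].\end{aligned}\tag{6}$$
Given the data, the true parameter $\theta$ has law $\pi$. Therefore
$$\langle v,w\rangle_*=\mathbb E\,H\Big[\int v_\theta\,c_w\,d\mu,\ g_\theta-F\Big].\tag{7}$$
Given $\theta$ and the real experiments, $Z$ is still standard white noise. We may therefore integrate by parts in directions that depend on $\theta$.

**Lemma 7.** *Let $Q$ be self-adjoint on $L^2(\mu)$ with $\|Q\|\le1$, and suppose that $v=Qu$ satisfies $\|v_\theta\|_\infty\le r$ for all $\theta$. Then $\|v\|_*^2\le r/\sqrt\tau$. In particular, $\|u\|_*^2\le h/\sqrt\tau$.*

*Proof.* Put $e=Qv_\theta$. By (5), $\int v_\theta c_v\,d\mu=\tau^{-1/2}\partial_eF$. Then (7), (6) and integration by parts give
$$\|v\|_*^2=\tau^{-1/2}\,\mathbb E\,\partial_e\Psi=\tau^{-1/2}\,\mathbb E[\Psi Z(e)]\le r/\sqrt\tau.\qquad∎$$

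The next lemma says that, in the presence of white noise, additional information about $u^2$ has little value.

**Lemma 8.** *If the problem is $(M,\gamma)$-regular with $0<\gamma<4$, then*
$$\|\bar u^2\|_*^2\le C_\gamma\Big(\frac{h^2\sqrt M}\tau+\frac{\beta h^3}{\sqrt\tau}\Big).$$

*Proof.* Put $P_0=0$, $Q_l=P_l-P_{l-1}$ and $u_l=Q_lu$. Each $Q_l$ is self-adjoint, with norm at most $1$ and rank at most $M_l=2M2^{\gamma l}$. Also $\|u_l\|_\infty\le r_l=3h2^{-l}$, and $u=\sum_{l\ge1}u_l$ uniformly.

Fix $i\le l$ and let $v=u_iu_l$. Let $B_\theta$ be the symmetric part of the operator $\phi\mapsto Q_i(v_\theta\,Q_l\phi)$. Write $B_\theta=\sum_j\kappa_j\,e_j\otimes e_j$ with orthonormal $e_j$. Then
$$\max_j|\kappa_j|\le r_ir_l,\qquad\sum_j\kappa_j^2\le M_i\,(r_ir_l)^2.$$
Holding $B_\theta$ fixed inside the covariance, (5) gives
$$\int v_\theta\,c_{\bar u_i\bar u_l}\,d\mu=\operatorname{Cov}_\pi\big(g,\langle\bar u,B_\theta\bar u\rangle\big)=\frac1\tau\sum_j\kappa_j\,\partial_{e_j}^2F.$$
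We insert this in (7), and use (6), (4) and $|g_\theta-F|\le1$:
$$\tau\,\langle v,\bar u_i\bar u_l\rangle_*\le\mathbb E\sum_j\kappa_j\,\partial_{e_j}^2\Psi+3\beta\,r_ir_l\,\mathbb E\sum_jH[\partial_{e_j}F].$$
After two integrations by parts, the first term equals $\mathbb E\big[\Psi\sum_j\kappa_j(Z(e_j)^2-1)\big]$. By Cauchy–Schwarz it is at most $r_ir_l\sqrt{2M_i}$. For the second term, Bessel's inequality and Lemma 7 give $\mathbb E\sum_jH[\partial_{e_j}F]\le\tau\|u\|_*^2\le h\sqrt\tau$. Thus
$$\langle v,\bar u_i\bar u_l\rangle_*\le\zeta:=r_ir_l\Big(\frac{\sqrt{2M_i}}\tau+\frac{3\beta h}{\sqrt\tau}\Big).$$

Next, $v-\bar u_i\bar u_l=\pi(u_i)u_l+\pi(u_l)u_i-\pi(u_i)\pi(u_l)$, and the last term has zero covariance with $g$. Lemma 7 therefore gives
$$\|v-\bar u_i\bar u_l\|_*\le r_i\|u_l\|_*+r_l\|u_i\|_*\le(r_i\sqrt{r_l}+r_l\sqrt{r_i})\,\tau^{-1/4}\le2\sqrt\zeta.$$
So $\|v\|_*^2\le\zeta+2\sqrt\zeta\,\|v\|_*$, which implies $\|u_iu_l\|_*\le3\sqrt\zeta$. Summing over $l\ge i$ and then over $i$,
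$$\|u^2\|_*\le2\sum_{i\le l}\|u_iu_l\|_*\le Ch\sum_{i\ge1}2^{-i}\Big(\frac{M^{1/4}2^{\gamma i/4}}{\tau^{1/2}}+\frac{\sqrt{\beta h}}{\tau^{1/4}}\Big).$$
The series converges because $\gamma<4$. Finally, $\|\bar u^2\|_*\le\|u^2\|_*+2h\|u\|_*$, and Lemma 7 bounds the last term. ∎

**Proof of Theorem 4.** Let $t=3\sqrt{k\ln k}$, so that $t\le k/2$. A Poisson variable with mean at most $2k$ exceeds its mean by $t$ with probability at most $1/k$, and the same holds for the lower tail. Also, $\operatorname{Val}(\mathcal R_j)$ is nondecreasing in $j$ and lies in $[0,1]$.

(a) We may assume $\beta^2h^3\sqrt k\le1$. By (4), $b\le\frac12H[c_{\bar u^2}(x)]+C\beta h^6$. Lemmas 5 and 6 with $q=3$ then give
$$|\partial_\lambda V-\partial_\tau V|\le C\big(\beta^2h^2\|u\|_*^2+\|\bar u^2\|_*^2+\beta h^6\big).$$
Integrate along the segment $\lambda+\tau=n$, where $n=k\pm t$. We use Lemma 7 throughout, Lemma 8 for $\tau\ge1$, and $\|\bar u^2\|_*^2\le16\beta h^4$ for $\tau\le1$. This yields
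$$|V(n,0)-V(0,n)|\le C_\gamma\big(\beta^2h^3\sqrt k+h^2\sqrt M\ln k+\beta h^4+\beta kh^6\big).$$
Each of the last two terms is at most the first. Lemmas 5 and 7 also give $|V(0,n)-V(0,k)|\le Ch\sqrt{\ln k}$. By the Poisson tail bounds and (3),
$$V(k-t,0)-\frac{\ln m}\beta-\frac1k\le\operatorname{Val}(\mathcal R_k)\le V(k+t,0)+\frac1k.$$
Since $V(0,k)$ is within $(\ln m)/\beta$ of $\operatorname{Val}(\mathcal W_k)$, the claim follows.

(b) Take $K_q=4C_q$ and $\delta=K_q\beta^2h^2\le1$. In the lower bound of Lemma 6 the coefficient of $b$ is now positive, so $J\ge(1-\delta/2)\,a/2-C_q\beta h^{2q}$. Since $(1+\delta)(1-\delta/2)\ge1$, we get
$$(1+\delta)\,\partial_\lambda V\ge\partial_\tau V-h^{2q-1}.$$
Integrating along the segment from $(0,k)$ to $((1+\delta)k,0)$ gives $V((1+\delta)k,0)\ge V(0,k)-kh^{2q-1}$. The Poisson tail bound and (3) finish the proof. ∎

## 4 Guarantees for Bayesian experimental design

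We return to Definition 1. To apply Theorem 4, we use one half of the data to make the problem local for the other half. No data are discarded. The first ingredient is a standard estimate, proved in Appendix A.

**Lemma 9.** *There is $C_0\ge1$ such that the following hold for $h=C_0\sqrt{d\ln k/k}$ and all large $k$.*

*(a) If $n\ge k/3$, each of $\mathcal R_n$ and $\mathcal W_n$ admits an estimator $\hat f\in\{f_\theta:\theta\in\Theta\}$ with $\Pr(\|\hat f-f_\theta\|_\infty>h)\le1/k$.*

*(b) Every problem over $\mathcal F$ that is $h$-local around some $f_0\in\mathcal F$ is $(Cd,D/s)$-regular.*

We write $\mathcal E\otimes\mathcal E'$ for running two designs independently with the same $\theta$.

**Lemma 10.** *Let $\mathcal E_0$ be one of the designs in Lemma 9(a). Suppose that $\operatorname{Val}(\mathcal E)\ge\operatorname{Val}(\mathcal E')-\eta$ for all $m$-action problems as in Lemma 9(b). Then all $m$-action problems over $\mathcal F$ satisfy*
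$$\operatorname{Val}(\mathcal E_0\otimes\mathcal E)\ge\operatorname{Val}(\mathcal E_0\otimes\mathcal E')-\eta-2/k.$$

*Proof.* The value of $\mathcal E_0\otimes\mathcal E$ is the average value of $\mathcal E$ when the prior is replaced by the posterior from $\mathcal E_0$. The same holds for $\mathcal E'$. Condition this posterior on $\{\theta:\|f_\theta-\hat f\|_\infty\le h\}$, so that the hypothesis applies with $f_0=\hat f$. The conditioning changes the posterior by at most $1/k$ in expected total variation. Values are $1$-Lipschitz in the total variation of the prior. ∎

Let $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. By sufficiency, $\mathcal W_k$ has the same value as $\mathcal W_{k_1}\otimes\mathcal W_{k_2}$. Both upper bounds follow by applying Lemma 10 to the two steps of the chain
$$\mathcal W_{k_1}\otimes\mathcal W_{k_2}\ \longrightarrow\ \mathcal R_{k_1'}\otimes\mathcal W_{k_2}\ \longrightarrow\ \mathcal R_{k_1'}\otimes\mathcal R_{k_2'},\tag{8}$$
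with the unchanged factor as $\mathcal E_0$.

**Proof of Theorem 1(a).** Let $\eta=\sqrt{d\ln k}\,(\ln^2(2m)/k)^{1/3}$. After enlarging $C$, we may assume that $k$ is large and $C_0^3\eta\le1$. Set $\beta=\ln(2m)/\eta$. Then $\beta^2h^3\sqrt k=C_0^3\eta\le1$. Since $h\sqrt k\ge1$, this also gives $\beta h\le1$.

By Lemma 9(b), Theorem 4(a) applies at the sizes $k_1$ and $k_2$, with $M=Cd$ and $\gamma=D/s<4$. Its first two terms are $O(\eta)$. The third is $O(d^{3/2}\ln^2k/k)$, which is $O(\eta)$ because $d^{3/2}/k$ is a negative power of $k$. The last two are also $O(\eta)$. Now use (8) with $k_i'=k_i$, in both directions. ∎

**Proof of Theorem 2(a).** Fix $q=q(s,D)$ so that $kh^{2q-1}\le1/k$ for large $k$, and set $\beta=4\ln(2m)/\epsilon$. If $C$ is large enough, the assumption $t\le k$ implies that $k$ is large, that $\beta h\le1/K_q$, and that $8/k\le\epsilon/2$. In (8), take
$$k_i'=\big\lceil k_i+K_q\beta^2h^2k_i+3\sqrt{k_i\ln k_i}\,\big\rceil.$$
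Since $h^2k=C_0^2\,d\ln k$ and $d\ge k^{2/3}$, we have $k_1'+k_2'\le k+t$. By Theorem 4(b) and Lemma 10, each step loses at most $\epsilon/4+4/k$. ∎

The proof of Theorem 3 uses the following result of Klartag and Ordentlich [KO24, upper bounds in Theorems 1.1 and 1.6]. Let $y$ have log-Sobolev constant at most $\kappa$, normalized so that the standard Gaussian has constant $1$. Let $y'$ be $y$ plus independent $\mathcal N(0,t)$ noise. Then, for all square-integrable $\phi$,
$$\operatorname{Var}\mathbb E[\phi(y)\mid y']\le\frac\kappa{\kappa+t}\operatorname{Var}\phi(y).$$
Adding this noise also contracts the relative entropy of any law with respect to the law of $y$ by the same factor.

**Proof of Theorem 3.** For the covariance inequality it suffices to treat scalar $g$. Let $r(w)$ denote either $\mathbb E\operatorname{Var}(g\mid Y_w)$ or $-I(g;Y_w)$. Fix $i$ with $0<w_i<1$. Let $w^0$ and $w^1$ be $w$ with its $i$th entry set to $0$ and $1$, and put $v=x_i^\top(\Sigma_{w^0}+A)^{-1}x_i$.

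Condition on $Y_{w^0}$. Under this posterior, $(\Sigma_{w^0}+A)^{1/2}\theta$ is $1$-strongly log-concave. By the Bakry–Émery criterion [BE85], the pair formed by this vector and $\xi_i$ has log-Sobolev constant at most $1$. The outcome $y_i$ is a $\sqrt{1+v}$-Lipschitz function of the pair, so its constant is at most $1+v$.

The fractional outcome is $y_i$ plus noise of variance $1/w_i-1$. The contraction factor is therefore
$$p=\frac{w_i(1+v)}{1+w_iv}.$$
Apply the variance bound to $\phi(y_i)=\mathbb E[g\mid y_i,Y_{w^0}]$, or the entropy bound to the conditional law of $y_i$ given $g$. After averaging, both cases give
$$r(w^0)-r(w)\le p\,\big(r(w^0)-r(w^1)\big).$$

Let $\mathcal D(w)=\det(\Sigma_w+A)$. Since $\mathcal D(w)=\mathcal D(w^0)(1+w_iv)$, this inequality is the same as
$$\mathcal D(w)r(w)\ge w_i\,\mathcal D(w^1)r(w^1)+(1-w_i)\,\mathcal D(w^0)r(w^0).$$
Repeating this for each fractional coordinate gives $r(w)\ge\sum_S\Pr(S)\,r(\mathbf 1_S)$, with $\Pr(S)$ as in (1). ∎

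## 5 Lower bounds

All our examples are tests between two equally likely hypotheses. Their value is $\frac12+\frac12\mathrm{TV}$, where TV is the total variation distance between the two laws of the data.

Fix a smooth $\psi:\mathbb R^D\to[0,1]$ that is supported in $(0,1)^D$ and equals $1$ on $[\frac14,\frac34]^D$. For an integer $N$ and a shift $e\in\{0,\frac12\}^D$, let $\psi_j(x)=\psi(Nx-j-e)$ for $j\in\mathbb Z^D$. There is $c_0>0$ such that $\sum_ja_j\psi_j\in\mathcal F$ whenever all $|a_j|\le c_0N^{-s}$.

**Proof of Theorem 1(b).** Let $s\le D/4$ and let $K$ be a large constant. Put $N=\lceil(Kk)^{1/D}\rceil$ and $b=c_0N^{-D/4}$. We test $f=0$ against $f=b\sum_j\sigma_j\psi_j$, with uniformly random signs and shift.

For $\mathcal W_k$, fix the shift and let $\eta_j=kb^2\|\psi_j\|_{L^2(\mu)}^2$. Then $\max_j\eta_j\le Lkb^2N^{-D}$ and $\sum_j\eta_j\le kb^2$. The $\chi^2$ divergence from the null satisfies
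$$1+\chi^2=\prod_j\cosh\eta_j\le\exp\Big(\tfrac12\sum_j\eta_j^2\Big)\le\exp(Lc_0^4/K^2).$$
Averaging over the shift gives $\mathrm{TV}\le C/K$.

For an exact design, condition on $f$ and the points. Then $\sum_iy_i^2$ is a $\chi^2_k$ variable with noncentrality $\sum_if(x_i)^2$, and it is stochastically increasing in this parameter. Every point satisfies $f(x)^2=b^2$ for at least one shift. So with probability at least $2^{-D}$ under the alternative, the noncentrality is at least $2^{-D}kb^2\sim2^{-D}c_0^2\sqrt{k/K}$. By the central limit theorem, the event $\{\sum_iy_i^2>k\}$ shows that $\mathrm{TV}\ge c/\sqrt K-o(1)$. For large $K$, $c/\sqrt K>C/K$.

Now let $s\le D/2$ and let the design be nonrandom. Take $N=\lceil(2k)^{1/D}\rceil$ and $e=0$. At least half of the $N^D$ bumps vanish at all design points. Let $f$ be $c_0N^{-s}$ times their sum. The exact design cannot distinguish $f$ from $0$. In $\mathcal W_k$ the total variation is bounded below, because $k\|f\|_{L^2(\mu)}^2\ge c$. ∎

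**Proof of Theorem 2(b).** Take $e=0$, $N=\lfloor c_1d^{1/D}\rfloor$ and $M=N^D$. Let $\phi_1,\dots,\phi_M$ be the bumps normalized in $L^2(\mu)$, so that $\phi_j^2\le CM$ and $\int\phi_j^4\,d\mu\ge M/L$. For small $c_1$, all functions $f_\sigma=k^{-1/2}\sum_j\sigma_j\phi_j$ with $\sigma\in\{\pm1\}^M$ lie in $\mathcal F$. Let $k'=k+\lfloor c_2M\rfloor$, with $c_2\le1$ chosen below.

By sufficiency, both designs reveal $\sqrt{G_j}\,\sigma_j+Z_j$ for $j\le M$, with known $G_j$ and independent standard Gaussians $Z_j$. For $\mathcal W_k$ we have $G_j=1$. For $\mathcal R_{k'}$ we have $G_j=k^{-1}\sum_{i\le k'}\phi_j(x_i)^2$.

*An information gap.* Let $P_\sigma$ be the law of the data, let $\bar P$ be its average over uniform $\sigma$, and let $\iota_\sigma=\ln(dP_\sigma/d\bar P)$. Let $\iota$ denote $\iota_\sigma$ when $\sigma$ is uniform and the data come from $P_\sigma$. Given the points, $\iota$ is a sum of $M$ independent terms $\iota_j$ with means $I(G_j)$, where $I(t)=I(\sigma_1;\sqrt t\,\sigma_1+Z_1)$. These terms have bounded second moments, because $\iota_j\le\ln2$ and $\mathbb Ee^{-\iota_j}\le1$.

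By [GWSV11], $I'=\frac12\mathbb E\operatorname{Var}(\sigma_1\mid\text{output})\in[0,\frac12]$ and $I''=-\frac12\mathbb E[\operatorname{Var}(\sigma_1\mid\text{output})^2]<0$. Hence
$$I(t)\le I(1)+I'(1)(t-1)-c\min\{(t-1)^2,1\}\qquad\text{for all }t\ge0.$$
For $\mathcal R_{k'}$, each $G_j$ is a sum of independent terms of size $O(M/k)$, and
$$0\le\mathbb EG_j-1\le\frac{c_2M}k,\qquad\operatorname{Var}G_j\ge\frac{M/L-1}k,\qquad\mathbb E(G_j-1)^4=O\Big(\frac{M^2}{k^2}\Big).$$
We use $\min\{z^2,1\}\ge z^2-z^4$. For small $c_2$ and large $k$ this gives
$$\mathbb E\iota\le MI(1)-4\Gamma,\qquad\text{where }\Gamma=c_3M^2/k\text{ and }c_3>0.$$
For $\mathcal W_k$ we have $\mathbb E\iota=MI(1)$.

In both designs $\operatorname{Var}\iota=O(M)$. Indeed, moving one point changes $\sum_jI(G_j)$ by $O(M/k)$, so this sum has variance $O(M^2/k)$ by the Efron–Stein inequality. Since $s<D/4$, we have $\Gamma/\sqrt M\to\infty$. Put $n=\lceil e^{MI(1)-2\Gamma}\rceil$. By Chebyshev's inequality, with probability tending to one,
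$$\iota\ge\ln n+\Gamma\ \text{ for }\mathcal W_k,\qquad\iota\le\ln n-\Gamma\ \text{ for }\mathcal R_{k'}.$$

*A testing problem.* Draw two lists of $n$ independent uniform sign vectors. Hypothesis $a\in\{1,2\}$ says that $\sigma$ is a uniform entry of list $a$.

For $\mathcal W_k$, report a list containing an entry $\sigma'$ with $\iota_{\sigma'}\ge\ln n+\Gamma$. The true entry qualifies with probability tending to one. Every other entry has $\mathbb Ee^{\iota_{\sigma'}}=1$, so the probability that any of them qualifies is at most $2e^{-\Gamma}$.

For $\mathcal R_{k'}$, the density of either hypothesis with respect to $\bar P$ is the average of $e^{\iota_{\sigma'}}$ over its list. Split each term according to whether it exceeds $ne^{-\Gamma}$. For fixed data, the average of the small parts has variance at most $e^{-\Gamma}$ over the choice of list. The large parts have total mean $\Pr(\iota>\ln n-\Gamma)$. So the expected $L^1(\bar P)$ distance of the density from $1$ is at most
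$$e^{-\Gamma/2}+2\Pr(\iota>\ln n-\Gamma)=o(1).$$

Thus the error probability under $\mathcal W_k$ plus the total variation under $\mathcal R_{k'}$ has expectation $o(1)$. Some pair of lists makes both small. Since $M\ge cd$, the theorem follows. ∎

## A Properties of the smoothed value and of Hölder classes

**Proof of (4).** View vectors in $\mathbb R^m$ as random variables under the probability vector $\rho=\nabla\Phi(z)$, and let $\tilde v=v-\mathbb E_\rho v$. The derivatives of $\Phi$ are cumulants:
$$H_z[v]=\beta\,\mathbb E_\rho\tilde v^2,\qquad T_z[v,v,w]=\beta^2\,\mathbb E_\rho\tilde v^2\tilde w,$$
$$\nabla^4\Phi(z)[v,v,v,v]=\beta^3\big(\mathbb E_\rho\tilde v^4-3(\mathbb E_\rho\tilde v^2)^2\big).$$
The first three bounds follow from $|\tilde v|\le2|v|$ and $\mathbb E_\rho\tilde v^2\le|v|^2$. The fourth follows by integrating the second along the segment from $z$ to $z+w$. ∎

**Proof of Lemma 6.** Write $\bar u$ for $\bar u_\theta(x)$ and $c_j$ for $c_{\bar u^j}(x)$. Then $|\bar u|\le2h\le2$, $\pi(\bar u)=0$ and $c_1=c_u(x)$. After subtracting its posterior mean, the new outcome is $y=\bar u+\xi$.

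Let $\mathbb E_0$ be the expectation for $y\sim\mathcal N(0,1)$. Let $\omega$ stand for a function $Ce^{C|y|}$, where $C$ depends only on $q$ and may change between occurrences. The likelihood ratio of $y$ has the Hermite expansion
$$\ell=e^{\bar uy-\bar u^2/2}=\sum_{j\ge0}\bar u^j\,\frac{\mathrm{He}_j(y)}{j!}.$$
By Taylor's theorem in $\bar u$, dropping the terms $j\ge r$ causes an error of at most $\omega h^r$, for each $r\le q$. So the predictive density $\Lambda=\pi(\ell)$ satisfies $|\Lambda-1|\le\omega h^2$. Also $\Lambda^{\pm1}\le\omega$.

The new outcome moves $F$ by $z=\Xi/\Lambda$, where
$$\Xi=\operatorname{Cov}_\pi(g,\ell)=c_1y+R,\qquad R=\sum_{j\ge2}c_j\,\frac{\mathrm{He}_j(y)}{j!}.$$
Orthogonality gives $\mathbb E_0\Xi=0$ and $\mathbb E_0H[\Xi]=a+b$. With $b'=b+\beta h^{2q}$, we have
$$|\Xi|\le\omega h,\qquad|R|\le\omega h^2,\qquad H[R]\le\omega b',\qquad H[\Xi]\le\omega(a+b').$$
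For the third bound, use $H[c_j]\le j!\,b$ for $2\le j<q$, and apply (4) to the remaining tail, whose norm is at most $\omega h^q$.

We also need a bound on $z$ that is linear in $y$. Along the measures proportional to $\ell^t\pi$, $0\le t\le1$, the mean of $g$ has derivative $\operatorname{Cov}(g,\ln\ell)$. Hence $|z|\le2h(|y|+1)$. Since $\beta h\le1$, it follows that $e^{2\beta|z|}\le\omega$.

Now expand $J=\mathbb E_0[\Lambda(\Phi(F+z)-\Phi(F))]$ to third order, and bound the remainder by (4). The linear term vanishes, which leaves
$$J=\tfrac12\mathbb E_0\big[\Lambda^{-1}H[\Xi]\big]+\tfrac16\mathbb E_0\big[\Lambda^{-2}T[\Xi,\Xi,\Xi]\big]+O\big(\beta^2h^2(a+b')\big).$$
Replacing $\Lambda$ by $1$ in both terms costs $O(h^2(a+b'))$. The first term then equals $\frac12(a+b)$. For the second, write
$$T[\Xi,\Xi,\Xi]=y^3T[c_1,c_1,c_1]+3y^2T[c_1,c_1,R]+T[R,R,3c_1y+R].$$
The first summand has mean zero. By (4), the other two are at most $\omega\beta h^2a$ and $\omega\beta hb'$ in absolute value. Since $1\le\beta\le1/h$, the total error is $O(\beta^2h^2a+\beta hb')$, as required. ∎

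**Proof of Lemma 9.** Split $[0,1]^D$ into $N^D$ equal cubes. Let $\Pi_N$ be the orthogonal projection in $L^2(\mu)$ onto the functions that are polynomials of degree less than $s$ on each cube. Norms on polynomials of bounded degree are equivalent, and the density of $\mu$ lies in $[1/L,L]$. So the range of $\Pi_N$ has an orthonormal basis with $O(1)$ functions $\phi$ per cube, each supported on its cube and satisfying $\|\phi\|_\infty\le CN^{D/2}$. It follows that $\Pi_N$ is bounded on $L^\infty$ uniformly in $N$. Comparison with Taylor polynomials then gives
$$\|f-\Pi_Nf\|_\infty\le CN^{-s}\qquad\text{for all }f\in\mathcal F.$$

(a) Take $N=\lceil d^{1/D}\rceil$. Estimate $\langle f,\phi\rangle$ by $Y(\phi)/\sqrt n$ in $\mathcal W_n$, and by $n^{-1}\sum_i\phi(x_i)y_i$ in $\mathcal R_n$. The summands satisfy $\mathbb E|\phi(x_i)y_i|^j\le C^jj!\,N^{D(j-2)/2}$ for $j\ge2$, and $N^D\ln k=O(k)$. By Bernstein's inequality and a union bound, all errors are at most $C\sqrt{\ln k/k}$ with probability at least $1-1/k$.

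On this event, the resulting piecewise polynomial has uniform distance at most
$$CN^{D/2}\sqrt{\ln k/k}+CN^{-s}\le h/2$$
from $f$, if $C_0$ is large. Let $\hat f$ be a function $f_\theta$ nearest to it.

(b) Take $P_l=\Pi_{N_l}$ with $N_l=\lceil d^{1/D}2^{l/s}\rceil$. Its rank is at most $Cd\,2^{lD/s}$. Since $u_\theta$ is a difference of two members of $\mathcal F$ and $d^{-s/D}=\sqrt{d/k}$, we have $\|u_\theta-P_lu_\theta\|_\infty\le C\sqrt{d/k}\,2^{-l}\le h2^{-l}$. ∎
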